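# Temporal-Differential Learning Saves Exactly One Dimension in Continuous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a value function can be learned from one trajectory of a general continuous-time Markov process. Suppose that the state space has dimension $d$, the value function has Hölder smoothness $s\ge1$, the reward is Hölder continuous, and the jumps have size at most $J$. We show that the minimax squared error at time $T$ is of order
$$T^{-\frac{2s}{2s+d-1}}+(J/T)^{\frac{2s}{2s+d}}.$$
Thus continuity of the sample paths alone removes one dimension from the classical nonparametric rate. The rate is attained by a new algorithm, nested temporal-differential learning, which needs no ellipticity, no regularity of the dynamics and, for the error along the trajectory, no ergodicity. We also prove that every learner which samples the state at a fixed period loses this gain.

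## 1. Introduction

Most physical environments evolve continuously, while most reinforcement learning (RL) algorithms see them through a clock. Bian and Jiang (2020) argued that an agent should learn directly from the continuous data stream. They asked for one framework covering ordinary differential equations, stochastic differential equations and other Markov models on irregular state spaces. They proposed algorithms driven by the *temporal-differential error* and noted a trade-off between approximation and estimation in the number of basis functions.

Two questions lie behind this program. What is the best accuracy that a learner can guarantee in such generality? Can a learner in continuous time achieve something that no discretized learner can? To our knowledge, the known statistical advantages of continuous-time value learning all come from ellipticity. Ellipticity fails whenever the noise does not act in every direction, as in most mechanical systems.

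This paper answers both questions.

1. For every Markov process with continuous paths, an $s$-smooth value function can be learned at rate $T^{-2s/(2s+d-1)}$. This is the rate of Stone (1982) for regression in dimension $d-1$. Jumps of size at most $J$ add the term $(J/T)^{2s/(2s+d)}$ (Theorems 1 and 2).
2. Neither term can be improved, even with a known reward and fast mixing (Theorem 3).
3. If the state is sampled with a fixed period, no algorithm has an exponent better than $2s/(2s+d)$ (Theorem 4).

The mechanism is that a continuous path cannot leave a box without meeting its boundary. It therefore suffices to learn the value function on the boundaries of nested boxes, and these have dimension $d-1$. Small boxes have more boundary in total, but the return collected before leaving a small box has small variance. The second effect pays for the first.

## 2. Related Works

Continuous-time TD learning was developed by Doya (2000). Bian and Jiang (2020) treated general Markov processes, Jia and Zhou (2022) gave a martingale formulation, and Kobeissi and Bach (2022) analyzed independently sampled transitions.

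The closest work is by Mou (2025), building on Mou and Zhu (2024). For stationary, uniformly elliptic diffusions with smooth coefficients and a Poincaré inequality, he showed that least-squares TD can beat regression rates in a Sobolev norm. On that subclass his rates can be faster than ours. Mou (2026) extended the use of ellipticity to control. Our upper bounds make none of these assumptions.

In discrete time, Duan, Wang and Wainwright (2021) and Duan and Wainwright (2022) obtained minimax bounds for kernel TD, with the sample-size exponents of regression. Error bounds along the observed path without mixing go back to Lazaric, Ghavamzadeh and Munos (2012). Outside RL, continuous observation is known to speed up density estimation under nondegeneracy conditions (Castellana and Leadbetter, 1986; Dalalyan and Reiß, 2007). Low-frequency sampling is known to slow the estimation of diffusion coefficients (Gobet, Hoffmann and Reiß, 2004).

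Our algorithm borrows from nested dissection (George, 1973), planning on region boundaries (Hauskrecht et al., 1998), milestoning (Faradjian and Elber, 2004) and level-triggered sampling (Åström and Bernhardsson, 2002). Its analysis uses the log-determinant argument of Lai and Wei (1982).

## 3. Problem Formulation

Let $\{x_t\}_{t\ge0}$ be a càdlàg, time-homogeneous strong Markov process on a compact set $X\subseteq[0,1]^n$, with an arbitrary initial law. The learner observes $x_t$ and $r(x_t)$ on $[0,T]$, where $T\ge2$, and estimates
$$V^*(x)=\mathbb E_x\int_0^\infty e^{-\gamma t}r(x_t)\,dt .$$
We measure time in units of $1/\gamma$, so that $\gamma=1$.

Write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. The occupation measure is $\mu_T=T^{-1}\int_0^T\delta_{x_t}dt$. Let $\mathcal Q_k$ be the partition of $[0,1]^n$ into dyadic cubes of side $2^{-k}$.

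For $s\ge1$ put $p=\lceil s\rceil-1$. The Hölder ball $\mathcal C^s$ consists of the functions on $[0,1]^n$ whose derivatives of orders $0,\dots,p$ are bounded by one, and whose derivatives of order $p$ are $(s-p)$-Hölder with constant one.

**Assumption 1 (Dimension).** For some real $d>1$ and some $C_X$, the set $X$ meets at most $C_X2^{kd}$ cubes of $\mathcal Q_k$, for every $k\ge0$.

**Assumption 2 (Smoothness).** $V^*$ is the restriction of a function in $\mathcal C^s$. Moreover, $|r|\le1$ and $|r(x)-r(x')|\le2|x-x'|_\infty^\beta$ for some $\beta\in[0,1]$.

**Assumption 3 (Jumps).** Almost surely $|x_t-x_{t-}|_\infty\le J$ for all $t$, where $J\in[0,1]$.

Assumption 1 allows manifolds, singular sets and fractals. In Assumption 2, the value $\beta=0$ allows any Borel reward bounded by one, and other norm bounds follow by scaling. In Assumption 3, $J=0$ means continuous paths and $J=1$ is no restriction.

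The next assumption is used only to pass from $\mu_T$ to a stationary distribution.

**Assumption 4 (Mixing).** There are a stationary distribution $\mu$ and a constant $t_0>0$ such that
$$\Big|\int_0^t\big(\mathbb P_x(x_u\in B)-\mu(B)\big)du\Big|\le t_0\quad\text{for all }x,\ t\text{ and Borel }B .$$

Throughout, $C$ and $c$ denote positive constants that never depend on $T$, $J$ or a sampling period. We write
$$\mathcal R(T,J)=T^{-\frac{2s}{2s+d-1}}+(J/T)^{\frac{2s}{2s+d}} .$$

## 4. Value Approximation on Nested Boundaries

Let $m\ge0$ be the least integer with $2^{-m}\le\max\{J,1/T\}$. Draw $\upsilon$ uniformly from $[0,1]^n$, independently of the process. For $1\le j\le m$ define the *walls*
$$\Gamma_j=\{x\in\mathbb R^n:\ x_i\in\upsilon_i+2^{-j}\mathbb Z\text{ for some }i\}.$$
They increase with $j$, and the complement of $\Gamma_j$ is a union of open boxes of side $2^{-j}$.

For $t\in[0,T]$, let $\tau_j(t)$ be the first exit time after $t$ from the box containing $x_t$, truncated at $T$. Set $\tau_j(t)=t$ if $x_t\in\Gamma_j$. Also set $\tau_0(t)=T$ and $\tau_{m+1}(t)=t$. Then
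$$t=\tau_{m+1}(t)\le\tau_m(t)\le\dots\le\tau_0(t)=T .$$
Each $\tau_j$ is nondecreasing in $t$, because $\tau_j(t')=\tau_j(t)$ whenever $t\le t'<\tau_j(t)$. Define
$$w_j(t)=e^{-(\tau_j(t)-t)},\qquad \|f\|_j^2=\int_0^Tw_j(t)f(x_{\tau_j(t)})^2dt .$$

> **Algorithm 1: Nested temporal-differential learning**
>
> Choose bounded Borel basis functions $\phi=(\phi_1,\dots,\phi_N)^\top$. Set $V_0=0$ and $\rho_j=2^{-(1+\beta)j}$.
>
> For $j=1,\dots,m+1$, with $\sigma=\tau_j(t)$ and $\tau=\tau_{j-1}(t)$, compute
> $$Y_j(t)=\int_\sigma^\tau e^{-(u-\sigma)}r(x_u)\,du+e^{-(\tau-\sigma)}V_{j-1}(x_\tau),$$
> $$\Sigma_j=\int_0^Tw_j(t)\phi(x_\sigma)\phi(x_\sigma)^\top dt,$$
> $$V_j=\phi^\top(\rho_jI+\Sigma_j)^{-1}\int_0^Tw_j(t)\phi(x_\sigma)Y_j(t)\,dt .$$
>
> Return $\hat V=V_{m+1}$.

The algorithm is model-free and consists of $O(\log T)$ ridge regressions. When $V_j=V_{j-1}=V$, the residual $Y_j(t)-V(x_\sigma)$ is the discounted integral of the temporal-differential error $dV(x_u)-V(x_u)du+r(x_u)du$ between two exits.

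**Theorem 1.** *Under Assumptions 2 and 3, Algorithm 1 satisfies*
$$\Big(T\,\mathbb E\|\hat V-V^*\|_{\mu_T}^2\Big)^{1/2}\le1+\sum_{j=1}^{m+1}\Big(\sqrt{\mathbb Ea_j}+C\sqrt{\mathbb Ev_j}\Big),$$
*where $C$ depends only on $n$, and*
$$a_j=\min_{\theta\in\mathbb R^N}\big\{\|\phi^\top\theta-V^*\|_j^2+\rho_j|\theta|^2\big\},\qquad v_j=\rho_j\log\det(I+\Sigma_j/\rho_j).$$

The proof is in Appendix B.1.

Here $a_j$ is an approximation error and $v_j$ an estimation error. For $j\le m$, both involve the basis only at $x_T$ and within distance $J$ of $\Gamma_j$. No lower bound on the eigenvalues of $\Sigma_j$ is required.

## 5. Minimax Rates for Model-free Learning

### 5.1 The rate of nested temporal-differential learning

Let $K=\lceil\log_2T\rceil$, and let $x_Q$ be the center of a cube $Q$. We use the basis
$$\phi_{Q,\alpha}(x)=2^{-ks}\,1_Q(x)\,\big(2^k(x-x_Q)\big)^\alpha,\qquad Q\in\mathcal Q_k,\quad 0\le k\le K, \tag{1}$$
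where $\alpha$ ranges over the multi-indices of order at most $p$. The algorithm then uses $s$, $\beta$ and $J$, but needs no knowledge of $X$ or $d$.

**Theorem 2.** *Let Assumptions 1–3 hold, and run Algorithm 1 with the basis (1). Put $L_T=1$ if $\beta>0$, and $L_T=\log^2T$ if $\beta=0$.*

*(i) With $C$ depending only on $(n,d,C_X,s,\beta)$,*
$$\mathbb E\|\hat V-V^*\|_{\mu_T}^2\le CL_T\,\mathcal R(T,J).$$

*(ii) Let $\bar V$ be a measurable minimizer of $\|f-\hat V\|_{\mu_T}$ over $f\in\mathcal C^s$. If Assumption 4 also holds, then, with $C$ depending in addition on $t_0$,*
$$\mathbb E\|\bar V-V^*\|_\mu^2\le CL_T\,\mathcal R(T,J).$$

The proof is in Appendix B.2.

In part (i) the process may be degenerate, nonergodic or arbitrarily fast. It need not be a semimartingale. The Markov property enters only through the martingale (2) of Appendix A. Hence $x_t$ may also be the output of a larger system, provided that the reward and the conditional expected return are functions of that output.

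### 5.2 A matching lower bound

For the lower bounds, $d\ge2$ is an integer and $X$ is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We embed it in $[0,1]^{2d}$ through the coordinates $\frac12+\frac1{2\pi}\cos2\pi x_i$ and $\frac12+\frac1{2\pi}\sin2\pi x_i$.

Let $\mathfrak E(J)$ be the class of environments on $X$ that satisfy Assumptions 2–4 with $\beta=1$, where $t_0$ is a sufficiently large constant depending only on $d$. These environments also satisfy Assumption 2 for every smaller $\beta$.

**Theorem 3.** *There is $c=c(d,s)>0$ such that, for all $T\ge2$ and $J\in[0,1]$,*
$$\inf_{\tilde V}\sup_{\mathfrak E(J)}\mathbb E\|\tilde V-V^*\|_\mu^2\ge c\,\mathcal R(T,J).$$
*The infimum is over all estimators that observe the whole path on $[0,T]$ and know the function $r$.*

The proof is in Appendix B.3.

Theorems 2 and 3 identify the minimax risk up to constants, uniformly in $J$. Reaching error $\varepsilon$ in $L^2(\mu)$ takes time of order $\varepsilon^{-2-(d-1)/s}$ with continuous paths, and $\varepsilon^{-2-d/s}$ with unrestricted jumps. Jumps are harmless exactly when $J=O(T^{-1/(2s+d-1)})$.

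### 5.3 The cost of discretizing time

Call an estimator *$\Delta$-sampled* if it observes the state only at the times $k\Delta\le T$. It may still know $r$ and observe the reward $r(x_t)$ continuously. This class includes all discrete-time TD, Monte Carlo and model-based methods with sampling period $\Delta$.

**Theorem 4.** *There is $c=c(d,s)>0$ such that, for all $T\ge2$ and $\Delta\in(0,1]$,*
$$\inf_{\tilde V\ \Delta\text{-sampled}}\ \sup_{\mathfrak E(0)}\mathbb E\|\tilde V-V^*\|_\mu^2\ge c\,(\Delta^2/T)^{\frac{2s}{2s+d}} .$$
*The bound already holds over smooth reversible diffusions with uniform stationary distribution and diffusion matrix between $I/2$ and $2I$.*

The proof is in Appendix B.4.

For fixed $\Delta$, every discretized learner is therefore worse than the estimator of Theorem 2 by a power of $T$ in worst-case risk. To match the continuous rate, the period must shrink at least as fast as $T^{-1/(2(2s+d-1))}$.

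## 6. Conclusions

Path continuity is worth exactly one dimension in worst-case policy evaluation. The gain is attained by bootstrapping at nested exit times. It fades at a known rate as jumps grow, and it is lost under sampling at a fixed period.

Several questions remain. We do not know whether the factor $\log^2T$ is needed for merely bounded rewards. We do not claim that the power of $\Delta$ in Theorem 4 is sharp. Finally, our setting is on-policy with a noiseless reward signal, as in Bian and Jiang (2020). It would be useful to know how much of the gain survives in off-policy learning and control.

## Appendix A. Background on Markov Processes and Divergences

The filtration $\{\mathcal F_t\}$ satisfies the usual conditions, and $\upsilon$ is $\mathcal F_0$-measurable. By the Markov property, $e^{-t}V^*(x_t)+\int_0^te^{-u}r(x_u)du$ is a martingale. It is càdlàg because $V^*$ is continuous. Hence
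$$M_t=V^*(x_t)-V^*(x_0)+\int_0^t(r-V^*)(x_u)\,du \tag{2}$$
is a martingale, bounded on $[0,T]$. For stopping times $\sigma\le\tau\le T$, integration by parts gives
$$\int_\sigma^\tau e^{-(u-\sigma)}r(x_u)du+e^{-(\tau-\sigma)}V^*(x_\tau)=V^*(x_\sigma)+\int_{(\sigma,\tau]}e^{-(u-\sigma)}dM_u. \tag{3}$$

Write $\mathrm{TV}$ for total variation, $\mathrm{KL}$ for relative entropy, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $H$ is a metric, $\mathrm{TV}\le\sqrt2H$, and $\max\{\mathrm{TV}^2,H^2\}\le\mathrm{KL}/2$. We use two standard consequences of Girsanov's theorem.

**(G1)** Consider two models with the same initial law. Suppose that they differ only through bounded drifts $b,b'$ in a coordinate driven by its own standard Brownian motion. Then their path laws on $[0,T]$ satisfy $\mathrm{KL}\le\frac12\mathbb E\int_0^T(b-b')^2(x_t)dt$. Suppose instead that they differ only through the rates $\lambda_i,\lambda_i'$ of finitely many jump types, all bounded above and away from zero. Then $\mathrm{KL}\le\sum_i\mathbb E\int_0^T\big((\lambda_i-\lambda_i')^2/\lambda_i'\big)(x_t)dt$. Expectations are under the first model (Jacod and Shiryaev, 2003, Chapter III).

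**(G2)** If $W$ is a Brownian motion and $b$ is progressively measurable, then the law of $W+\int_0^\cdot b_tdt$ has relative entropy at most $\frac12\mathbb E\int|b_t|^2dt$ with respect to the law of $W$ (Lehec, 2013).

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

Fix $1\le j\le m+1$. Abbreviate $\sigma_t=\tau_j(t)$, $\tau_t=\tau_{j-1}(t)$, $w_t=w_j(t)$ and $\psi_t=\phi(x_{\sigma_t})$.

*Step 1: one level.* By (3),
$$Y_j(t)=V^*(x_{\sigma_t})+e^{-(\tau_t-\sigma_t)}(V_{j-1}-V^*)(x_{\tau_t})+\eta_t,\qquad \eta_t=\int_{(\sigma_t,\tau_t]}e^{-(u-\sigma_t)}dM_u .$$
Let $\Pi$ be the operator on $L^2([0,T],w_tdt)$ that sends a response to its ridge fit, so that $V_j(x_{\sigma_t})=(\Pi Y_j)(t)$. It is self-adjoint and $0\preceq\Pi\preceq\mathrm{id}$. We apply it to the three terms separately.

- The fit of the first term is within $\sqrt{a_j}$ of that term, by the minimizing property of ridge regression.
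- The second term has norm at most $\|V_{j-1}-V^*\|_{j-1}$, since $w_te^{-2(\tau_t-\sigma_t)}\le w_{j-1}(t)$.
- The third satisfies $\|\Pi\eta\|^2\le\langle\eta,\Pi\eta\rangle=Z_j$, where $Z_j=S^\top(\rho_jI+\Sigma_j)^{-1}S$ and $S=\int_0^Tw_t\psi_t\eta_tdt$.

Therefore
$$\|V_j-V^*\|_j\le\|V_{j-1}-V^*\|_{j-1}+\sqrt{a_j}+\sqrt{Z_j}. \tag{4}$$
This inequality holds pathwise, so the dependence of $V_{j-1}$ on the data causes no difficulty.

*Step 2: the noise.* By the stochastic Fubini theorem, $S=S_T$, where
$$S_u=\int_0^uz_{u'}\,dM_{u'},\qquad z_u=\int_0^T1\{\sigma_t<u\le\tau_t\}e^{-(u-t)}\psi_t\,dt .$$
The process $z$ is bounded and predictable. Define
$$G_u=\rho_jI+\int_0^T1\{\sigma_t\le u\}w_t\psi_t\psi_t^\top dt,\qquad F_t=\rho_jI+\int_0^tw_{t'}\psi_{t'}\psi_{t'}^\top dt' .$$
Then $G_T=F_T=\rho_jI+\Sigma_j$, and $G$ is adapted, càdlàg and nondecreasing. Since $\sigma_t$ is nondecreasing in $t$, the matrix $F_t$ is $\mathcal F_{\sigma_t}$-measurable, and $G_{u-}\succeq F_t$ whenever $u>\sigma_t$.

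Integration by parts gives
$$d(S_u^\top G_u^{-1}S_u)=2S_{u-}^\top G_{u-}^{-1}z_u\,dM_u+z_u^\top G_{u-}^{-1}z_u\,d[M]_u+S_u^\top(dG_u^{-1})S_u .$$
The first term is a martingale differential, because $z$ and $G^{-1}$ are bounded and $S$ and $M$ are square-integrable. The last term is nonpositive. The weights defining $z_u$ have total mass at most one, so the Cauchy–Schwarz inequality gives
$$z_u^\top G_{u-}^{-1}z_u\le\int_0^T1\{\sigma_t<u\le\tau_t\}e^{-(u-t)}\psi_t^\top F_t^{-1}\psi_t\,dt .$$
Consequently,
$$\mathbb EZ_j\le\mathbb E\int_0^Tw_t\psi_t^\top F_t^{-1}\psi_t\ \mathbb E\Big[\int_{(\sigma_t,\tau_t]}e^{-(u-\sigma_t)}d[M]_u\,\Big|\,\mathcal F_{\sigma_t}\Big]dt .$$

The definition of $m$ gives $J\le2^{1-m}\le4\cdot2^{-j}$. Hence the path on $[\sigma_t,\tau_t]$ has $|\cdot|_\infty$-diameter at most $2^{1-j}+J\le6\cdot2^{-j}$. By Lemma 5, the conditional expectation is at most $C\rho_j$. Also $w_t\psi_t^\top F_t^{-1}\psi_t=\frac d{dt}\log\det F_t$ for almost every $t$. Thus $\mathbb EZ_j\le C\,\mathbb Ev_j$.

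*Step 3: summation.* We have $\|V_0-V^*\|_0\le1$ and $\|\cdot\|_{m+1}^2=T\|\cdot\|_{\mu_T}^2$. Summing (4) over $j$ and applying Minkowski's inequality proves the theorem. ∎

### B.2 Proof of Theorem 2

*Part (i).* Fix $j$. For $k\le K$, let $N_k$ be the number of cubes of $\mathcal Q_k$ that contain a point $x_{\tau_j(t)}$. We first show that
$$\rho_j\mathbb EN_k\le CA_k,\qquad A_k:=2^{-\beta j}\big(2^{k(d-1)}+J2^{kd}\big). \tag{5}$$

Let $j\le m$. By Assumption 3, every $x_{\tau_j(t)}$ equals $x_T$ or lies within distance $J$ of $\Gamma_j$. A fixed cube of $\mathcal Q_k$ is within distance $J$ of $\Gamma_j$ with probability at most $n2^j(2^{-k}+2J)$. Hence $\mathbb EN_k\le1+C2^{kd}2^j(2^{-k}+J)$, which gives (5).

For $j=m+1$ we use $N_k\le C_X2^{kd}$. Since $2^{-m}\le J+1/T\le2(J+2^{-k})$, we have $2^j(2^{-k}+J)\ge1$, and (5) follows again.

Put $B_k=T4^{-sk}$ and $\Lambda(a,b)=a\log(1+b/a)$. As a function of $a$, $\Lambda$ is increasing, concave and subadditive. It also satisfies $\Lambda(a,b)\ge\min\{a,b\}\log2$.

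For fixed $k$ and $\alpha$, the diagonal entries of $\Sigma_j$ indexed by $Q\in\mathcal Q_k$ sum to at most $B_k$, and at most $N_k$ of them are nonzero. Hadamard's and Jensen's inequalities give
$$\mathbb Ev_j\le C\sum_{k\le K}\mathbb E\Lambda(\rho_jN_k,B_k)\le C\sum_{k\ge0}\Lambda(A_k,B_k).$$

Next, let $k_0$ be the least $k\ge0$ with $A_k\ge B_k$. Since $j\le K+1$, we have $A_{K+1}\ge2^{-K-1}\ge B_{K+1}$, so $k_0\le K+1$. Take the coefficients of $V^*$ from Lemma 6. Keep only those with $k<k_0$ whose cube contains a point $x_{\tau_j(t)}$. This choice shows that
$$\mathbb Ea_j\le CB_{k_0}+C\sum_{k<k_0}A_k\le C\sum_{k\ge0}\Lambda(A_k,B_k).$$

For $a,\nu>0$, let the real number $k_*$ solve $a2^{k_*\nu}=T4^{-sk_*}$. The common value is $T(a/T)^{2s/(2s+\nu)}$. Relative to this value, $\Lambda(a2^{k\nu},B_k)$ is at most $C(1+k_*-k)2^{-\nu(k_*-k)}$ for $k\le k_*$, and at most $4^{-s(k-k_*)}$ for $k>k_*$. Hence
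$$\sum_{k\ge0}\Lambda(a2^{k\nu},B_k)\le C_{\nu,s}\,T(a/T)^{\frac{2s}{2s+\nu}} .$$
Apply this with $\nu=d-1$ and $\nu=d$, and use subadditivity. We obtain
$$\mathbb Ea_j+\mathbb Ev_j\le C\,2^{-2s\beta j/(2s+d)}\,T\,\mathcal R(T,J).$$
Insert this in Theorem 1, noting that $T\mathcal R(T,J)\ge1$. The sum over $j$ is geometric if $\beta>0$. If $\beta=0$, it has $m+1\le C\log T$ terms. This proves (i).

*Part (ii).* The ball $\mathcal C^s$ is compact in the uniform norm, so a measurable minimizer exists. Put $e=\bar V-V^*$. Then $|e|\le2$ and $\|e\|_{\mu_T}\le2\|\hat V-V^*\|_{\mu_T}$.

Fix $\varepsilon\in(0,1]$. By Lemma 6, $\mathcal C^s-V^*$ has a uniform $\varepsilon$-net on $X$ with log-cardinality at most $C\varepsilon^{-d/s}$. If $f$ is a net point within $\varepsilon$ of $e$, then
$$\{|e|>3\varepsilon\}\subseteq\{|f|>2\varepsilon\}\subseteq\{|e|>\varepsilon\}.$$
Lemma 7, applied to the sets $\{|f|>2\varepsilon\}$, yields
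$$\mathbb E\mu(|e|>3\varepsilon)\le4\,\mathbb E\mu_T(|e|>\varepsilon)+\min\{1,C\varepsilon^{-d/s}/T\}.$$
Let $\vartheta=2s/(2s+d-1)$, so that $\vartheta<1$ and $\vartheta d/s<2$. The minimum is at most $(C\varepsilon^{-d/s}/T)^\vartheta$. Multiplying by $18\varepsilon$ and integrating over $(0,1]$ gives
$$\mathbb E\|e\|_\mu^2\le36\,\mathbb E\|e\|_{\mu_T}^2+CT^{-\vartheta}.$$
Part (ii) now follows from (i). ∎

### B.3 Proof of Theorem 3

The embedding of $\mathbb T^d$ is bi-Lipschitz and does not increase jump sizes. Hölder functions on the torus extend to the cube with comparable norm, by a smooth retraction and a cutoff. It therefore suffices to construct environments with uniformly bounded norms on $\mathbb T^d$, and then to multiply the reward by a small constant. Below, $|B|$ is the Lebesgue measure of a set $B$.

Write $x=(\xi,y)\in[-\frac12,\frac12)\times\mathbb T^{d-1}$. Fix three smooth functions with values in $[0,1]$:

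- $\chi$ is even, vanishes for $|\xi|\le\frac15$, and equals one for $|\xi|\ge\frac14$;
- $\varphi$ vanishes for $|\xi|\ge\frac16$, and equals one for $|\xi|\le\frac18$;
- $\zeta$ is compactly supported in $(0,1)$, and equals one on $[\frac14,\frac34]$.

*Step 1: a reference environment.* Let $\delta=0$, or let $1/\delta\ge100$ be an integer. Define operators in the variable $\xi$ by
$$L_\delta f=\frac{f(\xi+\delta)+f(\xi-\delta)-2f(\xi)}{2\delta^2},\qquad D_\delta f=\frac{f(\xi+\delta)-f(\xi-\delta)}{2\delta},$$
with $L_0=\frac12\partial_\xi^2$ and $D_0=\partial_\xi$. Consider the generator
$$\mathcal A_0f=L_\delta f+\chi(\xi)^2\Big\{\tfrac12\sum_i\partial_{y_i}^2f+\int_0^1\big(f(\xi+\delta u,y)-f(\xi,y)\big)du\Big\}.$$
Put $U=\sin2\pi\xi$ and $r=U-\mathcal A_0U$. The reward is bounded and Lipschitz, uniformly in $\delta$. Also $D_\delta U\ge1$ for $|\xi|\le\frac15$.

We claim that the transition kernel at time $3$ satisfies
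$$P_3^0(x,B)\ge c_0|B|,\qquad c_0=c_0(d)>0. \tag{6}$$

The walk generated by $L_\delta$ lives on a coset of $\delta\mathbb Z$, or on the whole circle if $\delta=0$. Its $k$-th Fourier mode decays at rate at least $8k^2$, for $|k|\le1/(2\delta)$. At times $t\ge\frac12$, its law therefore dominates half the uniform law on that set. In particular, $\chi(\xi_t)=1$ then has probability at least $\frac15$.

Realize the integral term of $\mathcal A_0$ by a rate-one Poisson clock whose proposals are accepted with probability $\chi^2$. By the preceding paragraph, the following three events occur together with probability bounded below:

- the clock rings exactly once in $[0,3]$, at a time in $[\frac32,2]$;
- $\int_0^1\chi(\xi_t)^2dt\ge\frac1{20}$;
- the proposal is accepted.

For $\delta>0$, the accepted jump makes the coset uniform. So, given these events, $\xi_3$ has density at least $\frac12$, and this is also true for $\delta=0$. Given the $\xi$-path, $y_3$ is a wrapped Gaussian with variance at least $\frac1{20}$ in each coordinate. This proves (6).

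*Step 2: the alternatives.* Choose $h$ such that $1/h$ and $\delta/h$ are integers.

- If $\delta=0$, tile $\mathbb T^{d-1}$ by $q=h^{1-d}$ cubes of side $h$.
- If $\delta>0$, tile $(\mathbb R/\delta\mathbb Z)\times\mathbb T^{d-1}$ by $q=\delta h^{-d}$ cubes of side $h$.

Let $g_i$ be the tensor product of copies of $\zeta$, rescaled to the $i$-th cube and regarded as a function on $\mathbb T^d$. It is constant in $\xi$ in the first case and $\delta$-periodic in $\xi$ in the second.

Let $\epsilon=ah^s$, where $a$ is a small constant. Constants $C$ below do not depend on $a$. For $\omega\in\{0,1\}^q$ put
$$g_\omega=\sum_i\omega_ig_i,\qquad f_\omega=\epsilon\varphi g_\omega,\qquad V_\omega=U+f_\omega .$$
Derivatives of $f_\omega$ of order $l$ are $O(\epsilon h^{-l})$, so the $V_\omega$ have uniformly bounded Hölder-$s$ norms. Define
$$b_\omega=\frac{\epsilon g_\omega(\varphi-L_\delta\varphi)}{D_\delta U+\epsilon g_\omega D_\delta\varphi}\,1\{|\xi|\le\tfrac15\},\qquad\mathcal A_\omega=\mathcal A_0+b_\omega D_\delta .$$
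For small $a$, the function $b_\omega$ is smooth and $|b_\omega|\le C\epsilon\le1$. If $\delta=0$, the perturbation adds a drift. If $\delta>0$, it changes the rates of the jumps $\pm\delta$ to $(1\pm\delta b_\omega)/(2\delta^2)$.

The function $\chi$ vanishes within distance $\delta$ of the support of $\varphi$. Together with the periodicity of $g_\omega$, this gives
$$\mathcal A_0f_\omega=\epsilon g_\omega L_\delta\varphi,\qquad D_\delta f_\omega=\epsilon g_\omega D_\delta\varphi .$$
Hence $b_\omega D_\delta V_\omega=f_\omega-\mathcal A_0f_\omega$, and so $V_\omega-\mathcal A_\omega V_\omega=r$. By Dynkin's formula, $V_\omega$ is the value function of $\mathcal A_\omega$ for the common reward $r$.

By (G1), $\mathrm{TV}(P_3^\omega(x,\cdot),P_3^0(x,\cdot))\le Ca$. For small $a$, it follows from (6) that $P_3^\omega$ contracts total variation by the factor $1-c_0/2$. Thus Assumption 4 holds with $t_0=6/c_0$, and the stationary law satisfies
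$$\mu_\omega(B)\ge c_0|B|-Ca. \tag{7}$$

*Step 3: testing.* Start all models at the same point, and let $P_\omega$ be their path laws on $[0,T]$. Let $\omega^i$ be $\omega$ with its $i$-th bit flipped. We have $|b_\omega-b_{\omega^i}|\le C\epsilon1\{g_i\ne0\}$, and these sets are disjoint. By (G1),
$$\sum_i\mathrm{KL}(P_\omega\|P_{\omega^i})\le CT\epsilon^2 .$$

Suppose that $Th^{2s}\le q$. Then $q^{-1}\sum_i\mathrm{TV}(P_\omega,P_{\omega^i})\le Ca\le\frac12$. Apply Lemma 8 with $B_i=\{\varphi g_i=1\}$, for which $|B_i|\ge c_1/q$ with $c_1=c_1(d)$. By (7), every estimator satisfies
$$\max_\omega\mathbb E_\omega\|\tilde V-V_\omega\|_{\mu_\omega}^2\ge\frac{\epsilon^2}4\Big(\frac{c_0c_1}4-Ca\Big)\ge ch^{2s},$$
once $a$ is fixed small enough.

*Step 4: the scales.* First take $\delta=0$ and $h=1/\lceil T^{1/(2s+d-1)}\rceil$. Then $Th^{2s}\le q$, and we obtain the first term of $\mathcal R(T,J)$ for every $J$.

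The second term exceeds the first only if $J>T^{-1/(2s+d-1)}$. In that case $h_0:=(J/T)^{1/(2s+d)}\le J$. Take
$$\delta=1/\lceil100/J\rceil,\qquad h=\delta/\lceil J/h_0\rceil .$$
Then $J/101\le\delta\le J/100$ and $h_0/202\le h\le h_0/100$. Hence $Th^{2s+d}\le\delta$, that is, $Th^{2s}\le q$. All jumps have size at most $\delta\le J$. This gives the second term. ∎

### B.4 Proof of Theorem 4

*Step 1: the alternatives.* Let $Z_t$ be a stationary Brownian motion on $\mathbb T^d$, and let $r(x)=\chi(\xi)$. Its value function $U=U(\xi)$ is smooth, positive and even, and $U''=2U$ on $[-\frac15,\frac15]$. So $U'\ge c$ on the slab $\mathcal S=[\frac1{20},\frac1{10}]\times\mathbb T^{d-1}$.

Put $h=1/\big(20\lceil(T/\Delta^2)^{1/(2s+d)}\rceil\big)$ and $\epsilon=ah^s$, with $a\le\frac14$ small. Tile $\mathcal S$ by $q=h^{-d}/20$ cubes $x^i+[0,h]^d$.

Let $\Theta(z)=z_2\prod_l\zeta(z_l)$, and let $\Phi_u$ be the flow of the field $(\partial_2\Theta,-\partial_1\Theta,0,\dots,0)$. This field is divergence-free, is compactly supported in $(0,1)^d$, and equals the first unit vector $e_1$ on $[\frac14,\frac34]^d$. Define
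$$\Psi_i(x)=x^i+h\,\Phi_{\epsilon/h}\big((x-x^i)/h\big)$$
on the $i$-th cube, and $\Psi_i(x)=x$ elsewhere. These are commuting, volume-preserving diffeomorphisms. Let $\Psi_\omega$ be the composition of those with $\omega_i=1$, and take the environment $x_t=\Psi_\omega^{-1}(Z_t)$.

The reward vanishes on $\mathcal S$, so $r(x_t)=r(Z_t)$ and the value function is $V_\omega=U\circ\Psi_\omega$. Derivatives of order $l$ of $\Psi_\omega^{\pm1}-\mathrm{id}$ and of $V_\omega-U$ are $O(\epsilon h^{-l})$. Thus the $V_\omega$ have uniformly bounded Hölder-$s$ norms, and the diffusion matrix is $I+O(a)$. The process is reversible with uniform stationary law, and it inherits Assumption 4 from $Z$.

On $B_i=x^i+h[\frac14,\frac12]^d$ we have $\Psi_i(x)=x+\epsilon e_1$. Hence $|V_\omega-V_{\omega^i}|\ge c\epsilon$ on $B_i$, and $|B_i|\ge c/q$.

*Step 2: one sampling period.* Let $R$ be the reward path on $[0,\Delta]$. Let $\pi$ be the law of $(Z_0,Z_\Delta,R)$, and let $\pi_\omega$ be the law of $(x_0,x_\Delta,R)$. Let $F_1$ and $F_2$ be the push-forwards by $\Psi_i^{-1}$ in the first and second coordinate.

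The distance $H$ is invariant under bijections, and $\pi$ is invariant under time reversal. Therefore
$$H(\pi_\omega,\pi_{\omega^i})=H(\pi,F_1F_2\pi)\le H(\pi,F_1\pi)+H(\pi,F_2\pi)=2H(\pi,F_1\pi).$$
Let $\kappa_x$ be the law of $(Z_\Delta,R)$ given $Z_0=x$. Both $\pi$ and $F_1\pi$ have uniform first marginal, with conditional laws $\kappa_x$ and $\kappa_{\Psi_i(x)}$. The map $\Psi_i$ moves only the points of one cube, and moves them by at most $C\epsilon$. By Lemma 9,
$$H^2(\pi,F_1\pi)=\int H^2(\kappa_x,\kappa_{\Psi_i(x)})\,dx\le Ch^d\epsilon^2/\Delta .$$

*Step 3: the whole record.* Give the learner $x_0$, together with the end state and the reward path of each of the first $\lceil T/\Delta\rceil$ periods. Let $P_\omega$ be the law of this record.

Each period starts from a uniformly distributed state. So the mean squared Hellinger distance between its conditional laws under $\omega$ and $\omega^i$ equals $H^2(\pi_\omega,\pi_{\omega^i})$. The sum over periods is at most $CTh^d\epsilon^2/\Delta^2\le Ca^2$. For small $a$, Lemma 10 gives $\mathrm{TV}(P_\omega,P_{\omega^i})\le\frac12$. Lemma 8 then bounds the risk below by $c\epsilon^2\ge c'(\Delta^2/T)^{2s/(2s+d)}$. ∎

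## Appendix C. Technical Lemmas

The first lemma takes the place of all structural assumptions on the dynamics.

**Lemma 5.** *Let Assumption 2 hold. Let $\sigma\le\tau\le T$ be stopping times with $|x_u-x_\sigma|_\infty\le\ell$ on $[\sigma,\tau]$, where $0<\ell\le3$. Then*
$$\mathbb E\Big[\int_{(\sigma,\tau]}e^{-(u-\sigma)}d[M]_u\,\Big|\,\mathcal F_\sigma\Big]\le C\ell^{1+\beta}.$$

*Proof.* Write $\mathbb E_\sigma$ for the conditional expectation. Put $\lambda_u=e^{-(u-\sigma)}$, $D_u=V^*(x_u)-V^*(x_\sigma)$ and $g_u=(r-V^*)(x_u)$. On $[\sigma,\tau]$ we have $dD=dM-g\,du$, $|D_u|\le C\ell$ and $|g_u-g_\sigma|\le C\ell^\beta$. Itô's formula for $\lambda D$ and $\lambda D^2$ gives
$$\mathbb E_\sigma\int_\sigma^\tau\lambda g\,du=-\mathbb E_\sigma\Big[\lambda_\tau D_\tau+\int_\sigma^\tau\lambda D\,du\Big],$$
$$\mathbb E_\sigma\int_{(\sigma,\tau]}\lambda\,d[M]=\mathbb E_\sigma\Big[\lambda_\tau D_\tau^2+\int_\sigma^\tau\lambda(D^2+2Dg)\,du\Big].$$
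The first expression is at most $C\ell$ in absolute value. Since $|g_u|\le\operatorname{sign}(g_\sigma)g_u+C\ell^\beta$, it follows that $\mathbb E_\sigma\int_\sigma^\tau\lambda|g|\,du\le C\ell^\beta$. The second expression is therefore at most $C\ell^2+C\ell^{1+\beta}$. ∎

**Lemma 6.** *Define the functions (1) for all $k\ge0$. Each $f\in\mathcal C^s$ has coefficients $|\theta_{Q,\alpha}|\le C$ such that, for every $k_0\ge0$,*
$$\sup_x\Big|f(x)-\sum_{k<k_0}\sum_{Q\in\mathcal Q_k}\sum_\alpha\theta_{Q,\alpha}\phi_{Q,\alpha}(x)\Big|\le C2^{-sk_0}.$$
*Under Assumption 1, for $\varepsilon\in(0,1]$, the class $\mathcal C^s$ has a uniform $\varepsilon$-net on $X$ with log-cardinality at most $C\varepsilon^{-d/s}$.*

*Proof.* Let $P_Q$ be the Taylor polynomial of degree $p$ of $f$ at $x_Q$. Then $|f-P_Q|\le C2^{-ks}$ on $Q\in\mathcal Q_k$. Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ when $k=0$. The polynomial $P_Q-P_{Q'}$ is bounded by $C2^{-ks}$ on $Q$. By equivalence of norms on polynomials of degree $p$, its coefficients in the functions $\phi_{Q,\alpha}$ are bounded by $C$. Telescoping proves the first claim.

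For the second claim, keep only the cubes that meet $X$. Round each coefficient of level $k<k_0$ to a multiple of $2^{-(s+1)(k_0-k)}$. The additional error is at most $C2^{-sk_0}$. The logarithm of the number of outcomes is at most $C\sum_{k<k_0}2^{kd}(1+k_0-k)\le C2^{k_0d}$. Choose $2^{-sk_0}$ to be a small multiple of $\varepsilon$. ∎

**Lemma 7.** *Under Assumption 4, for every finite family $\mathcal B$ of Borel sets,*
$$\mathbb E\max_{B\in\mathcal B}\big(\mu(B)-4\mu_T(B)\big)\le\frac{24t_0\log(2\,\#\mathcal B)}T .$$

*Proof.* Let $\mu(B)>0$. Put $t_1=2t_0/\mu(B)$ and $O=\int_0^{t_1}1_B(x_u)du$. Then $t_0\le\mathbb E_xO\le3t_0$ for all $x$. The Markov property gives $\mathbb E_xO^2\le6t_0\mathbb E_xO$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we obtain $\mathbb E_xe^{-O/(6t_0)}\le1-\frac1{12}$. Iterating over $\lfloor T/t_1\rfloor$ intervals yields
$$\mathbb E\exp\Big\{\frac T{24t_0}\big(\mu(B)-4\mu_T(B)\big)\Big\}\le e^{1/12}\le2 .$$
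This also holds when $\mu(B)=0$. Sum over $\mathcal B$ and apply Jensen's inequality. ∎

The next lemma is a form of Assouad's method (Assouad, 1983).

**Lemma 8.** *Let $B_1,\dots,B_q$ be disjoint sets with $|B_i|\ge c_1/q$. Suppose that, for every $\omega\in\{0,1\}^q$, we have $|V_\omega-V_{\omega^i}|\ge\epsilon$ on $B_i$ and $q^{-1}\sum_i\mathrm{TV}(P_\omega,P_{\omega^i})\le\frac12$. Then every estimator satisfies*
$$\max_\omega\mathbb E_\omega\big|\{x:|\tilde V(x)-V_\omega(x)|\ge\epsilon/2\}\big|\ge c_1/4 .$$

*Proof.* At $x\in B_i$, the estimate is at least $\epsilon/2$ away from $V_\omega(x)$ or from $V_{\omega^i}(x)$. The two error probabilities therefore sum to at least $1-\mathrm{TV}(P_\omega,P_{\omega^i})$. Integrate over $B_i$, sum over $i$, and average over $\omega$. ∎

The following proof uses a localized coupling in the manner of Thalmaier and Wang (1998).

**Lemma 9.** *In the setting of Appendix B.4, $H^2(\kappa_x,\kappa_{x'})\le C|x-x'|^2/\Delta$ for all $x,x'\in\mathcal S$ and $\Delta\le1$.*

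*Proof.* Write $Z_t=x+W_t$, and let $W^1$ be the first coordinate of $W$. On $|u|<\frac1{20}$ define $F(u)=(20^{-2}-u^2)^{-2}$. Direct differentiation gives $F\ge1$ and $\frac12F''\le F^2$.

Let $\eta_0=0$ and $\dot\eta_t=F(W_t^1)/\Delta$ until $\eta$ reaches one, after which $\eta$ stays constant. Let $\sigma_v$ be the time at which $\eta$ reaches $v\le1$. Up to $\sigma_1$, the process $e^{-\eta_t}F(W_t^1)$ is a nonnegative local supermartingale, so it cannot explode. Hence $|W^1|<\frac1{20}$ up to $\sigma_1$, and $\sigma_1\le\Delta$. Optional stopping gives $\mathbb EF(W^1_{\sigma_v})\le eF(0)$. Therefore
$$\mathbb E\int_0^\Delta\dot\eta_t^2\,dt=\frac1\Delta\int_0^1\mathbb EF(W^1_{\sigma_v})\,dv\le\frac C\Delta .$$

The process $\tilde Z_t=Z_t+(1-\eta_t)(x'-x)$ starts at $x'$ and equals $Z_t$ from time $\sigma_1$ on. Before $\sigma_1$, both processes have first coordinate in $(0,\frac3{20})$, where $r=0$. So $\tilde Z$ and $Z$ have the same endpoint and the same reward path, whose joint law is $\kappa_x$.

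By (G2), the law of $\tilde Z$ has relative entropy at most $C|x-x'|^2/\Delta$ with respect to Brownian motion started at $x'$. Data processing gives the same bound for $\mathrm{KL}(\kappa_x\|\kappa_{x'})$. ∎

The last lemma is an elementary version of a known bound for Hellinger processes (Jacod and Shiryaev, 2003, Chapter V).

**Lemma 10.** *Let $P$ and $Q$ be laws of a finite sequence with the same initial law. Let $H_k$ be the Hellinger distance between their conditional laws of term $k$ given the past. If $\mathbb E_P\sum_kH_k^2\le\eta^2$ with $0<\eta\le1$, then $\mathrm{TV}(P,Q)\le\eta+2\sqrt{2\eta}$.*

*Proof.* Let $Q'$ use the kernel of $Q$ at step $k$ if $\sum_{i\le k}H_i^2\le\eta$, and the kernel of $P$ otherwise. This rule depends only on the past. Backward induction, using $(1-u)(1-v)\ge1-u-v$, gives $H^2(P,Q')\le\eta$. Hence $\mathrm{TV}(P,Q')\le\sqrt{2\eta}$.

Let $E=\{\sum_kH_k^2>\eta\}$. The laws $Q$ and $Q'$ agree outside $E$, and $P(E)\le\eta$ by Markov's inequality. So $\mathrm{TV}(Q,Q')\le Q'(E)\le\eta+\sqrt{2\eta}$. The triangle inequality finishes the proof. ∎
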